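# MINIMAX RATES FOR PAGERANK ON SPARSE GRAPHS UNDER ROW-LEVEL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Row-level differential privacy hides all outgoing links of any one node. Under this notion, the minimax relative squared error of PageRank was known only when every out-degree is a constant fraction of the number of nodes $n$. We determine it down to polylogarithmic minimum out-degree $m$. For bounded $\varepsilon$, $\delta=n^{-2}$ and $\log n\,(\log\log n)^2\le m\le n/4$, it is

$$\min\left\{1,\ \frac1\varepsilon\sqrt{\frac{\log n}{m}},\ \frac{n^2\log n}{m^3\varepsilon^2}\right\},$$

up to constants that depend only on the damping parameter. For every smaller $m$, we determine the risk within a factor $O(\log\log\log n)$ and show that an additional term appears. Our mechanism propagates PageRank under many mass caps at once, with the sensitivity of a single cap. At fixed $\varepsilon$ it is consistent once $m\gg\log n\log\log n$, whereas the previous mechanism needs $m\gg n^{2/3}$.

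## 1 INTRODUCTION

PageRank (Page et al., 1999) scores the nodes of a directed graph by the stationary law of a random walk with restarts. In many networks, each row of the adjacency matrix records the choices of one person. It is then natural to ask that the published scores reveal little about any single row.

**Row-level privacy beyond dense graphs.** Anonymous (2026) formulated this problem and solved it on graphs with minimum out-degree $m=\lfloor\rho n\rfloor$, for fixed $\rho$. For $\delta=n^{-2}$ and $\varepsilon\le256$, their Theorem 2 gives the minimax relative squared error $\min\{1,(\log n+\varepsilon)/(n\varepsilon^2)\}$, with constants depending on $\rho$. They leave sparse graphs open. For general $m$, their analysis gives $O(n^2\log n/(m^3\varepsilon^2))$, which is uninformative when $m\le n^{2/3}$.

**Many caps under one budget.** The earlier mechanism limits the mass sent by each node to a public cap. On a dense graph all scores have order $1/n$, so one cap suffices. On a sparse graph the scores range from order $1/n$ to order $1/m$. A small cap then discards most of the mass, and a large cap requires too much noise. We use a geometric sequence of caps and let each coordinate of the output choose among them. Splitting the privacy budget among the caps would lose a factor that grows with $n/m$. We avoid this loss by making the caps share one transmission budget at each node.

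### 1.1 Our Contributions

First, we construct a query with multiple caps whose joint sensitivity does not depend on the number of caps (Lemma 1). A weighted sum of its biases is bounded by the squared norm of PageRank (Theorem 1). This gives a relative-error guarantee that does not require knowing that norm (Corollary 1).

Second, we prove matching lower bounds. Our main result, Theorem 2, gives the minimax rate from polylogarithmic to linear degrees, with a change of regime near $m=n^{4/5}$. It contains the dense-graph theorem. For sufficiently large degrees it also allows $\delta<n^{-2}$ and $\varepsilon>256$.

Third, we locate the smallest degree at which PageRank can be estimated privately. For fixed $\varepsilon\le256$ and $\delta=n^{-2}$, consistency is possible when $m\gg\log n\log\log n$. It is impossible when $m=O(\log n\log\log n/\log\log\log n)$. We do not close the gap between these two thresholds.

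### 1.2 Related works

The closest work is Anonymous (2026). We use their degree floor, extend their contraction argument for a single cap, and reuse their encoding of a sign by a pair of target nodes. Epasto et al. (2022) and Wei et al. (2024) bound flows to release personalized PageRank under edge-level privacy. Gupta et al. (2026) learn Markov chains from private trajectories, which is a different unit of privacy.

Choosing a truncation level is a recurring problem in private analysis. Raskhodnikova & Smith (2016) select one level privately. Dong et al. (2022) split the budget over geometric levels and report the largest lower confidence bound. We apply their decoding rule to each coordinate; the new ingredient is the query that removes the budget split. Our noise follows the ideas of bounded noise (Dagan & Kur, 2022) and of noise with doubly exponential tails (Bun et al., 2018).

Our first lower bound combines fingerprinting (Bun et al., 2014; 2017), row replication (Steinke & Ullman, 2016), and the block-diagonal construction of Ghazi et al. (2024). The last paper finds three analogous regimes for sparse mean estimation, with a logarithmic gap in the middle regime. There every record has a public weight. In PageRank, the weight of a row is its own score, which is private and depends on all other rows. We prove every privacy and fingerprinting statement that we need.

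## 2 PROBLEM SETUP

**Row-level privacy.** For $A,A'\in\{0,1\}^{n\times n}$, write $A\sim A'$ if they agree outside one row. A mechanism $M$ is $(\varepsilon,\delta)$-row-DP if $\Pr[M(A)\in E]\le e^\varepsilon\Pr[M(A')\in E]+\delta$ for all $A\sim A'$ and all measurable $E$. Throughout, $\varepsilon>0$ and $0<\delta<1$. For inputs that differ in at most $r$ rows, iteration gives

$$\Pr[M(A)\in E]\le e^{r\varepsilon}\Pr[M(A')\in E]+re^{(r-1)\varepsilon}\delta. \tag{1}$$

**PageRank.** Fix $\beta\in(0,1)$ and let $d_i$ be the out-degree of node $i$. Put $P_{ij}=A_{ij}/d_i$, with a uniform row when $d_i=0$. Given a public integer $1\le m\le n/4$, also put $Q_{ij}=A_{ij}/\max\{d_i,m\}$. PageRank $\pi$ and its degree-floored version $\bar\pi$ solve

$$\pi=\frac{1-\beta}{n}\mathbf 1+\beta P^\top\pi,\qquad \bar\pi=\frac{1-\beta}{n}\mathbf 1+\beta Q^\top\bar\pi .$$

The rows of $Q$ sum to at most one and its entries are at most $1/m$. Hence $\|\bar\pi\|_1\le1$ and $\|\bar\pi\|_\infty\le1/m$. Also $\|\pi\|_2^2\ge1/n$.

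**Minimax risk.** Let $\mathcal G_m$ be the class of loop-free graphs with all out-degrees at least $m$. On this class $\bar\pi=\pi$. Define

$$\mathcal R=\inf_M\ \sup_{A\in\mathcal G_m}\ \mathbb E\frac{\|M(A)-\pi(A)\|_2^2}{\|\pi(A)\|_2^2},$$

where $M$ must be $(\varepsilon,\delta)$-row-DP on all graphs. We abbreviate

$$\Lambda=\log(1/\delta)+\varepsilon,\qquad s=\frac1\varepsilon\sqrt{\frac\Lambda m},\qquad \ell=\log\bigl(4\log(n/m)\bigr)>1,\qquad B=\frac4{1-\beta}.$$

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\beta$.

## 3 PRIVATE PAGERANK: FULL VECTOR ON SPARSE GRAPHS

Section 3.1 defines the mechanism and Section 3.2 bounds its error. Section 3.3 states the minimax theorem, and Section 3.4 discusses the parameters. All proofs are in Appendix A.

### 3.1 DP mechanism with multiple caps

Let $J=\lceil\log_2(n/m)\rceil$ and $\kappa_k=2^{-k}/m$ for $0\le k\le J$. Each node $j$ holds a nonnegative vector $z_j=(z_{j0},\dots,z_{jJ})$. Its $k$th entry is a score measured in units of $\kappa_k$. A node may transmit one unit in total, and it serves the larger caps first:

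$$\operatorname{clip}(y)_k=\min\Bigl\{y_k,\ \Bigl(1-\sum_{k'<k}y_{k'}\Bigr)_+\Bigr\}.$$

The query $z=z(A)$ is defined by

$$z_{jk}=\frac{1-\beta}{n\kappa_k}+\beta\sum_iQ_{ij}\operatorname{clip}(z_i)_k. \tag{2}$$

This clipping map can double $\ell_1$ distances, because an increase at one cap displaces mass at another. The usual $\ell_1$ contraction argument therefore fails for $\beta\ge1/2$. We show that the map is nonexpansive in a different norm, which measures positive and negative changes separately.

**Lemma 1 (Joint global sensitivity).** *Equation (2) has a unique nonnegative solution. For all $A\sim A'$, in entrywise norms,*

$$\|z(A)-z(A')\|_1\le B,\qquad \|z(A)-z(A')\|_\infty\le B/m. \tag{3}$$

We need noise with light tails, since the largest cap will be consulted at all $n$ nodes. Let $U$ have density $\frac{315}{256}(1-u^2)^4$ on $[-1,1]$. Independently, let $V$ have density proportional to $e^{-\cosh v}$ on $\mathbb R$. Set

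$$\sigma=16Bs,\qquad b=\frac{8B\Lambda}{m\varepsilon},\qquad \tau=\sigma+b\ell,\qquad \xi=\sigma U+bV. \tag{4}$$

**Lemma 2 (Noise calibration).** *For any finite-dimensional query satisfying (3), adding independent copies of $\xi$ to its entries is $(\varepsilon,\delta)$-row-DP. The same holds for independent $\mathcal N(0,\sigma^2)$ noise. Moreover, $\mathbb E(|\xi|-\tau)_+^2\le80\,b^2m^2/n^2$.*

**Algorithm 1** DP PageRank–Multiple Caps

**Require:** Adjacency matrix $A$; public $m,\beta,\varepsilon,\delta$

**Ensure:** A private score vector $\tilde\pi$

1. Solve (2) for $z$.
2. Draw independent copies $\xi_{jk}$ of the noise in (4).
3. Output $\tilde\pi_j=\max_{0\le k\le J}\kappa_k(z_{jk}+\xi_{jk}-\tau)$ for every node $j$.

### 3.2 Utility analysis

Let $e_{jk}=\bar\pi_j-\kappa_kz_{jk}$ be the bias at node $j$ under cap $k$. Only nodes with score above $\kappa_k/2$ withhold mass at that cap. Summing over the caps therefore produces the squared norm of the scores.

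**Theorem 1 (Regularization bias).** *For every graph, $e_{jk}\ge0$, $e_{j0}=0$, and*

$$\sum_{j,k}\kappa_ke_{jk}\le B\|\bar\pi\|_2^2.$$

**Corollary 1 (DP and utility guarantee).** *Algorithm 1 is $(\varepsilon,\delta)$-row-DP. On every graph,*

$$\mathbb E\|\tilde\pi-\bar\pi\|_2^2\le72B\tau\|\bar\pi\|_2^2+232\,\tau^2/n. \tag{5}$$

*Consequently, for all $\varepsilon>0$ and $0<\delta<1$,*

$$\mathcal R\lesssim\min\left\{1,\ s+\frac{\Lambda\ell}{m\varepsilon},\ \frac{s^2n^2}{m^2}\right\}. \tag{6}$$

### 3.3 Lower bounds and matching

**Theorem 2 (Sparse- and dense-graph matching).** *Fix $\beta\in(0,1)$, and let $n,m$ be integers with $1\le m\le n/4$.*

*(i) Let $0<\delta\le n^{-2}$, $\varepsilon>0$ and $m\ge\Lambda\ell^2$. If $\varepsilon>256$, assume also that $m\ge120^2\Lambda$. Then*

$$\mathcal R\asymp\min\left\{1,\ \frac1\varepsilon\sqrt{\frac{\log(1/\delta)+\varepsilon}{m}},\ \frac{n^2(\log(1/\delta)+\varepsilon)}{m^3\varepsilon^2}\right\}. \tag{7}$$

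*(ii) Let $\delta=n^{-2}$ and $0<\varepsilon\le256$. Put $\nu=\log\log n$ and*

$$\Psi(x)=\min\left\{1,\ \frac{\sqrt{m\log n}+x\log n}{m\varepsilon},\ \frac{n^2\log n}{m^3\varepsilon^2}\right\}.$$

*Then, with no further condition on $m$,*

$$\Psi\left(\frac{\nu}{\log(2+\nu)}\right)\lesssim\mathcal R\lesssim\Psi(\nu). \tag{8}$$

When $m$ is proportional to $n$, (8) recovers Theorem 2 of Anonymous (2026). The last two terms of (7) cross at $m=n^{4/5}(\Lambda/\varepsilon^2)^{1/5}$. Below this degree, the rate in (7) depends only on $m,\varepsilon,\delta$.

The two sides of (8) agree up to constants except in the window

$$\frac{\nu\log n}{\log(2+\nu)}<m<\nu^2\log n,$$

where their ratio is $O(\log(2+\nu))$. The lower bound in (8) also shows that (7) does not extend to all degrees. At fixed $\varepsilon$ and $m\asymp\nu\log n/\log\nu$, the right side of (7) tends to zero but $\mathcal R$ does not.

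### 3.4 Choice of the caps and of m

The caps are determined by $n$ and $m$, so they require no tuning. No single cap in the earlier mechanism can replace them.

**Proposition 1 (One cap is insufficient).** *Let $\varepsilon\le256$ and $\delta\le1/2$. With degree floor $m$ and any public cap $\kappa$, Algorithm 1 of Anonymous (2026) has worst-case relative squared error $\gtrsim\min\{1,n^2/m^3\}$ on $\mathcal G_m$.*

The floor $m$ must be public. If some out-degrees are below $m$, both privacy and (5) remain valid. The error relative to $\pi$ then also includes the flooring bias $\|\pi-\bar\pi\|_2$.

## 4 Conclusion and Discussion

Polylogarithmic out-degrees suffice to release PageRank with vanishing relative error under row-level privacy. For $\delta=n^{-2}$, $\varepsilon\le256$ and $m\le n/4$, the minimax risk is now known up to constants outside a narrow window just above $m=\log n$. A factor $O(\log\log\log n)$ remains open inside that window. We have not optimized the constants or evaluated the mechanism on data. Our results concern the full score vector and do not address exact top-$k$ recovery.

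## References

Anonymous. Minimax optimal PageRank under row-level differential privacy. Submission to ICLR 2027, 2026.

Mark Bun, Jonathan Ullman, and Salil Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

Mark Bun, Thomas Steinke, and Jonathan Ullman. Make up your mind: The price of online queries in differential privacy. In *SODA*, 2017.

Mark Bun, Cynthia Dwork, Guy N. Rothblum, and Thomas Steinke. Composable and versatile privacy via truncated CDP. In *STOC*, pp. 74–86, 2018.

Yuval Dagan and Gil Kur. A bounded-noise mechanism for differential privacy. In *COLT*, 2022. arXiv:2012.03817.

Wei Dong, Juanru Fang, Ke Yi, Yuchao Tao, and Ashwin Machanavajjhala. R2T: Instance-optimal truncation for differentially private query evaluation with foreign keys. In *SIGMOD*, 2022.

Alessandro Epasto, Vahab Mirrokni, Bryan Perozzi, Anton Tsitsulin, and Peilin Zhong. Differentially private graph learning via sensitivity-bounded personalized PageRank. In *NeurIPS*, 2022.

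Badih Ghazi, Cristóbal Guzmán, Pritish Kamath, Ravi Kumar, and Pasin Manurangsi. Differentially private optimization with sparse gradients. arXiv:2404.10881, 2024.

Devansh Gupta, Cristóbal Guzmán, and Enayat Ullah. Differentially private learning of Markov chains: Near-optimal sample complexity for item and user level privacy. arXiv:2610.19335, 2026.

Lawrence Page, Sergey Brin, Rajeev Motwani, and Terry Winograd. The PageRank citation ranking: Bringing order to the web. Technical Report 1999-66, Stanford InfoLab, 1999.

Sofya Raskhodnikova and Adam Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *FOCS*, 2016.

Thomas Steinke and Jonathan Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2):3–22, 2016.

Rongzhe Wei, Eli Chien, and Pan Li. Differentially private graph diffusion with applications in personalized PageRanks. In *NeurIPS*, 2024.

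## A Proofs

### A.1 Proof of Lemma 1

For $v\in\mathbb R^{J+1}$, define

$$\|v\|_*=\max\{\|v_+\|_1,\|v_-\|_1\}=\tfrac12\Bigl(\|v\|_1+\Bigl|\sum_kv_k\Bigr|\Bigr).$$

This is a norm, and $\|v\|_\infty\le\|v\|_*\le\|v\|_1\le2\|v\|_*$. We claim that for nonnegative $y,y'$,

$$\|\operatorname{clip}(y)-\operatorname{clip}(y')\|_*\le\|y-y'\|_*. \tag{9}$$

Let $t$ be the first index with $y_0+\dots+y_t>1$, or $t=J+1$ if there is none. Then $\operatorname{clip}(y)$ agrees with $y$ before $t$, vanishes after $t$, and has total mass $\min\{1,\|y\|_1\}$. Define $t'$ likewise from $y'$, and let $v=\operatorname{clip}(y)-\operatorname{clip}(y')$. If $t=t'=J+1$, then (9) is an equality. Otherwise, after possibly exchanging $y$ and $y'$, one of two cases holds.

- If $t<t'$, then $v_k\le y_k-y'_k$ for $k\le t$, and $v_k\le0$ for $k>t$.
- If $t=t'\le J$ and $v_t\le0$, then $v_k=y_k-y'_k$ for $k<t$, and $v_k\le0$ for $k\ge t$.

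In both cases $v_+\le(y-y')_+$ entrywise. Also $\operatorname{clip}(y)$ has mass one, so $\sum_kv_k\ge0$ and $\|v\|_*=\|v_+\|_1$. This proves (9).

The rows of $Q$ sum to at most one. By (9), the right side of (2) is therefore a $\beta$-contraction of the nonnegative orthant in the norm $\sum_j\|z_j\|_*$. Existence and uniqueness follow.

Let $A,A'$ differ in row $i$. Subtracting their fixed-point equations gives

$$z_j-z'_j=\beta\sum_uQ'_{uj}\bigl(\operatorname{clip}(z_u)-\operatorname{clip}(z'_u)\bigr)+\beta(Q_{ij}-Q'_{ij})\operatorname{clip}(z_i).$$

Since $\|\operatorname{clip}(z_i)\|_*\le1$,

$$\|z_j-z'_j\|_*\le\beta\sum_uQ'_{uj}\|z_u-z'_u\|_*+\beta|Q_{ij}-Q'_{ij}|.$$

Write $T=\sum_j\|z_j-z'_j\|_*$. Summing over $j$ gives $T\le\beta T+2\beta$, so $\|z-z'\|_1\le2T\le B$. Bounding the matrix entries by $1/m$ in the same display gives $\|z_j-z'_j\|_*\le\beta(T+1)/m\le B/m$. ∎

### A.2 Proof of Lemma 2

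**The score of the noise.** Let $\varphi$ be the density of $\xi$ and put $\psi=-\varphi'/\varphi$. The density is positive, even and continuously differentiable, with integrable derivative. Differentiating either factor of the convolution gives

$$\psi(\xi)=\mathbb E\left[\frac{8U}{\sigma(1-U^2)}\,\Big|\,\xi\right]=\mathbb E\left[\frac{\sinh V}{b}\,\Big|\,\xi\right].$$

The normalizing constant of $V$ satisfies $\int e^{-\cosh v}dv\ge2e^{-\cosh1}>0.42$. Apply Jensen's inequality to each representation, using $|\sinh v|\le\cosh v$ and $\cosh v\ge1+v^2/2$ for the second:

$$\mathbb E\psi(\xi)^4\le\frac{8^4}{\sigma^4}\cdot\frac{315}{256}\cdot\frac25=\frac{2016}{\sigma^4},\qquad \mathbb Ee^{b|\psi(\xi)|/2}\le\frac1{0.42}\int e^{-1/2-v^2/4}dv<6.$$

The variable $\psi(\xi)$ is symmetric, and $\cosh y\le1+y^2e^{|y|}/2$. Cauchy–Schwarz therefore gives

$$\mathbb Ee^{u\psi(\xi)}\le1+\frac{u^2\sqrt{6\cdot2016}}{2\sigma^2}\le e^{64u^2/\sigma^2}\qquad(|u|\le b/4). \tag{10}$$

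For $\mathcal N(0,\sigma^2)$ noise the score is $x/\sigma^2$, so the final bound in (10) holds as well. The next argument applies to both noises.

**Privacy.** Let $g$ and $g+\Delta$ be the query values on two neighboring inputs. By (3), $\|\Delta\|_2^2\le B^2/m$. Write $\boldsymbol\xi$ for the noise vector, and put $S=\sum_v\Delta_v\psi(\xi_v)$ and $\lambda=2\Lambda/\varepsilon$. Each $|\lambda\Delta_v|$ is at most $b/4$. By (10) and independence,

$$\log\mathbb Ee^{\lambda S}\le\frac{64\lambda^2B^2}{m\sigma^2}=\Lambda.$$

Fix a set $E$ of positive Lebesgue measure; null sets have probability zero on both inputs. Let $E_t$ be the event $g+t\Delta+\boldsymbol\xi\in E$, and let $p(t)=\Pr(E_t)>0$. The product density has an integrable gradient, so $p$ is continuously differentiable and $p'(t)=\mathbb E[S\mathbf 1_{E_t}]$. Jensen's inequality gives

$$\exp\bigl(\lambda p'(t)/p(t)\bigr)\le\mathbb E[e^{\lambda S}\mid E_t]\le e^\Lambda/p(t).$$

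Thus $(\log p)'\le2\Lambda/\lambda=\varepsilon$ wherever $p\ge e^{-\Lambda}$. Integrating,

$$p(1)\le e^\varepsilon\max\{p(0),e^{-\Lambda}\}\le e^\varepsilon p(0)+\delta.$$

**The tail.** Since $|U|\le1$, we have $(|\xi|-\tau)_+\le b(|V|-\ell)_+$. For $y\ge0$, $\cosh(\ell+y)\ge(e^\ell+y)/2$, and $e^{-e^\ell/2}=m^2/n^2$. Hence

$$\mathbb E(|V|-\ell)_+^2\le\frac2{0.42}\,\frac{m^2}{n^2}\int_0^\infty y^2e^{-y/2}dy\le\frac{80m^2}{n^2}.\qquad∎$$

### A.3 Proof of Theorem 1

Fix $k$, and let $w_i=\kappa_k(z_{ik}-\operatorname{clip}(z_i)_k)\ge0$ be the mass withheld by node $i$. Multiply (2) by $\kappa_k$ and subtract it from the equation for $\bar\pi$. This gives $e_{\cdot k}=\beta Q^\top(e_{\cdot k}+w)$, so

$$e_{\cdot k}=\sum_{t\ge1}(\beta Q^\top)^tw\ge0,\qquad \|e_{\cdot k}\|_1\le\frac\beta{1-\beta}\|w\|_1.$$

In particular, $z_{ik}\le\bar\pi_i/\kappa_k$ at every cap, and $w_i\le\bar\pi_i$. For $k=0$ we get $z_{i0}\le m\bar\pi_i\le1$. Thus nothing is withheld at that cap, and $e_{\cdot0}=0$.

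For general $k$, we have $\sum_{k'\le k}z_{ik'}\le2\bar\pi_i/\kappa_k$. Hence $w_i=0$ unless $\kappa_k<2\bar\pi_i$. Summing a geometric series,

$$\sum_k\kappa_k\|e_{\cdot k}\|_1\le\frac\beta{1-\beta}\sum_i\bar\pi_i\sum_{k:\,\kappa_k<2\bar\pi_i}\kappa_k\le\frac{4\beta}{1-\beta}\|\bar\pi\|_2^2.\qquad∎$$

### A.4 Proof of Corollary 1

Privacy follows from Lemmas 1 and 2 by postprocessing.

Put $\omega_j=\max_k\kappa_k(|\xi_{jk}|-\tau)_+$. The biases are nonnegative, so for every $k$,

$$-e_{jk}-2\tau\kappa_k-\omega_j\le\tilde\pi_j-\bar\pi_j\le\omega_j.$$

Take the largest $k$ with $e_{jk}\le\tau\kappa_k$; it exists because $e_{j0}=0$. Then $|\tilde\pi_j-\bar\pi_j|\le3\tau\kappa_k+\omega_j$. If $k=J$, then $\kappa_k\le1/n$. Otherwise $e_{j,k+1}>\tau\kappa_{k+1}$, and

$$\tau^2\kappa_k^2=4\tau^2\kappa_{k+1}^2\le4\tau\kappa_{k+1}e_{j,k+1}.$$

In either case,

$$(\tilde\pi_j-\bar\pi_j)^2\le72\tau\sum_{k'}\kappa_{k'}e_{jk'}+\frac{18\tau^2}{n^2}+2\omega_j^2.$$

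We have $\sum_k\kappa_k^2\le4/(3m^2)$ and $b\le\tau$, so Lemma 2 gives $\mathbb E\omega_j^2\le107\tau^2/n^2$. Summing over $j$ and applying Theorem 1 proves (5).

For (6), choose among three mechanisms using the public parameters. The zero vector has risk one. When $\tau\le1$, (5) and $\|\pi\|_2^2\ge1/n$ show that Algorithm 1 has risk $\lesssim\tau$ on $\mathcal G_m$. Finally, add $\mathcal N(0,\sigma^2)$ noise to $z_{\cdot0}=m\bar\pi$ and divide by $m$. This is the Gaussian release of Anonymous (2026), up to constants. It is private by Lemma 2 and has risk at most $n^2\sigma^2/m^2$. ∎

### A.5 From PageRank to column counts

For an integer $1\le h\le n/2$, let $\mathcal X_h$ be the set of binary $h\times\lfloor n/2\rfloor$ matrices with exactly $m$ ones in each row. Write $c=c(X)$ for the vector of column sums.

**Lemma 3.** *There is a constant $C_\beta$ with the following property. Suppose that an $(\varepsilon,\delta)$-row-DP mechanism $M$ has relative squared risk at most $\alpha$ on $\mathcal G_m$. Then there is an $(\varepsilon,\delta)$-row-DP estimator $\hat c$ on $\mathcal X_h$ such that, whenever $\|c\|_\infty\le m$,*

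$$\mathbb E\|\hat c-c\|_2^2\le C_\beta\,\alpha\,m^2\bigl(h+m^2/n\bigr). \tag{11}$$

*Proof.* Take $h$ hub nodes, and arrange the set $W$ of the other $n-h$ nodes in a cycle. Identify the columns of $X$ with distinct nodes of $W$, and extend $c$ by zeros. Hub $i$ points to the support of row $i$. Every node of $W$ points to all hubs and to its $m$ successors on the cycle. Since $|W|>m$, this graph lies in $\mathcal G_m$. Replacing a row of $X$ replaces one row of the graph.

All hubs have the same score $\gamma$, which solves

$$\gamma=\frac{1-\beta}n+\frac{\beta(1-h\gamma)}{h+m}.$$

So $\gamma$ does not depend on $X$, and $\gamma\ge\beta/(2(h+m))$. The transitions within $W$ form a public nonnegative circulant matrix $T$ with row sums at most one. Its spectral norm is thus at most one, and

$$(I-\beta T^\top)\pi_W=\frac{1-\beta}n\mathbf 1+\frac{\beta\gamma}m\,c. \tag{12}$$

Define $\hat c$ by replacing $\pi_W$ with $M(A)_W$ in (12) and solving for $c$. This is postprocessing, and

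$$\|\hat c-c\|_2\le\frac{2m}{\beta\gamma}\|M(A)-\pi\|_2.$$

If $\|c\|_\infty\le m$, then $\|c\|_2^2\le hm^2$, and (12) gives $\|\pi_W\|_2\le n^{-1/2}+\gamma\sqrt h/(1-\beta)$. Therefore

$$\frac{\|\pi\|_2^2}{\gamma^2}\lesssim h+\frac{(h+m)^2}{n}\lesssim h+\frac{m^2}n.$$

The last two displays prove (11). ∎

### A.6 A lower bound from independent blocks

**Proposition 2.** *Let $\delta\le n^{-2}$, and suppose that $m\ge120^2\Lambda$ or $\varepsilon\le256$. Then $\mathcal R\gtrsim\min\{1,s,s^2n^2/m^2\}$.*

*Proof.* Let $\alpha<\infty$ be the worst-case risk of a private mechanism. We first prove the bound assuming only

$$\delta\le m^{-2},\qquad 1\le\Lambda\le m/120^2. \tag{13}$$

**Construction.** Set

$$q=\left\lfloor\frac{\sqrt{m/\Lambda}}{120}\right\rfloor,\qquad r=\min\left\{\left\lfloor\frac mq\right\rfloor,\ 1+\left\lfloor\frac{\log(1/\delta)}{4\varepsilon}\right\rfloor\right\},\qquad K=\left\lfloor\frac n{4m}\right\rfloor.$$

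All three are positive, and $K\ge n/(8m)$. The second entry in the definition of $r$ is at least $\Lambda/(5\varepsilon)$. Hence

$$m\min\{1/2,\ s/1200\}\le qr\le m. \tag{14}$$

Build a block-diagonal matrix from $K$ independent blocks, each with $qr$ rows and $2m$ columns, and leave the other columns empty. Within a block, draw $p_1,\dots,p_m$ independently and uniformly from $[-1,1]$. Given these, draw independent signs $x_{ij}$ with mean $p_j$, for $i\le q$ and $j\le m$. Label the columns by $(j,\pm)$. Row $i$ has its ones at $(j,x_{ij})$ and is repeated $r$ times. Here $h=Kqr\le n/4$ and all column sums are at most $m$, so Lemma 3 applies.

**The error in one block.** Fix a block. Let $\bar x_j=q^{-1}\sum_ix_{ij}$, and let $f_j$ be $(\hat c_{j,+}-\hat c_{j,-})/(qr)$ truncated to $[-1,1]$. Put $Z_i=\sum_jf_j(x_{ij}-p_j)$, so that $|Z_i|\le2m$.

Suppose the $r$ copies of row $i$ are replaced by a fixed row before $\hat c$ is run. The resulting $f$ is independent of $x_i$ given $p$. Hoeffding's inequality then bounds the probability of $Z_i>\sqrt{2m\Lambda}$ by $e^{-\Lambda}$. Apply (1) for each realization of the data and of $p$, and average. In the original experiment this gives

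$$\Pr\bigl(Z_i>\sqrt{2m\Lambda}\bigr)\le(1+r)e^{(r-1)\varepsilon}\delta\le2m\delta^{3/4}\le2/\sqrt m.$$

Thus $\mathbb EZ_i\le\sqrt{2m\Lambda}+4\sqrt m\le6\sqrt{m\Lambda}$, and $\sum_i\mathbb EZ_i\le m/20$.

Under the uniform prior, $\mathbb E[p_j\mid x]=q\bar x_j/(q+2)$ and $\mathbb E\bar x_j^2\ge1/3$. Also $f$ is independent of $p$ given $x$. Using $2f_j\bar x_j\ge\bar x_j^2-(f_j-\bar x_j)^2$, we obtain

$$\sum_i\mathbb EZ_i=\frac{2q}{q+2}\sum_j\mathbb E[f_j\bar x_j]\ge\frac q{q+2}\Bigl(\frac m3-\mathbb E\|f-\bar x\|_2^2\Bigr).$$

If $\mathbb E\|f-\bar x\|_2^2\le m/6$, the right side is at least $m/18$, a contradiction. On the other hand, $\|f-\bar x\|_2^2$ is at most $2/(qr)^2$ times the squared error of $\hat c$ on the block. That error therefore has expectation at least $m(qr)^2/12$.

**Summing the blocks.** By (11),

$$\alpha\gtrsim\frac{Km(qr)^2}{m^2(Kqr+m^2/n)}\gtrsim\min\left\{\frac{qr}m,\ \frac{n^2(qr)^2}{m^4}\right\}.$$

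Together with (14), this proves the bound under (13).

**The remaining case.** Suppose that $\varepsilon\le256$ and $\Lambda>m/120^2$. We show that $\alpha\gtrsim1$.

If $m/120^2\ge256+2\log m$, increase $\delta$ until $\Lambda=m/120^2$. The mechanism remains private and (13) holds. The new value of $s$ is $1/(120\varepsilon)\gtrsim1$, so $\alpha\gtrsim1$.

Otherwise $m$ is bounded by an absolute constant. Take $h=1$ and two distinct rows. Their count vectors are at squared distance at least two. By privacy, the test that chooses the count vector nearer to $\hat c$ errs with probability at least $(1-\delta)/(1+e^\varepsilon)$ on one of the two inputs. Such an error forces $\|\hat c-c\|_2^2\ge1/2$. Now (11) gives $\alpha\gtrsim1$. ∎

### A.7 A lower bound near logarithmic degree

**Proposition 3.** *Let $n$ exceed a sufficiently large absolute constant, and let $\delta=n^{-2}$, $\varepsilon\le256$ and $\log n\le m\le\log^2n$. Let $D$ be the largest integer with $(2D)^D\le\log n$. Then*

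$$\mathcal R\gtrsim\min\left\{1,\ \frac{D\log n}{m\varepsilon}\right\}.$$

*Proof.* Put $a=2D$. Increasing $m$ shrinks $\mathcal G_m$. At the cost of at most doubling $m$, we may therefore assume that $a^D$ divides $m$. Set

$$N=m\left\lceil\frac{\sqrt n}m\right\rceil,\qquad \theta=n^{-1/4},\qquad r=\min\left\{\left\lfloor\frac mD\right\rfloor,\ \left\lceil\frac{\log n}{8\varepsilon}\right\rceil\right\}.$$

It suffices to rule out a private mechanism with risk $\alpha\le rD/(128C_\beta m)$. Suppose that one exists.

**A random forest on the columns.** Let $I_0$ be the set of $\lfloor n/2\rfloor$ columns. For $1\le d\le D$, let $I_d$ be a set of $(2D-d)N/a^d$ labels. Call the elements of $I_d$ the vertices of level $d$. Draw independent uniform injections

$$\phi_d:I_d\times[a]\to I_{d-1},\qquad 1\le d\le D.$$

They assign $a$ children to each vertex of positive level, so a vertex of level $d$ has $a^d$ columns below it. A vertex with no parent is a root. There are at least $n/4$ roots at level $0$. There are exactly $N/a^d$ at each level $1\le d<D$, and exactly $DN/a^D$ at level $D$.

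For each $d\ge1$, fix in advance a partition of $I_d$ into groups of size $m/a^d$. Each group defines a row whose ones are the $m$ columns below its members. Repeat every row $r$ times, and call the resulting matrix $X(\phi)$. A column whose root is at level $d$ has sum $rd\le m$. The number of rows satisfies

$$m^2/n\le1\le h\le2rD^2N/m\le2DN\le n/2.$$

Lemma 3 thus gives $\mathbb E\|\hat c-c\|_2^2\le4C_\beta\alpha mrD^2N$.

Call a column *bad* if $|\hat c_j-c_j|\ge rD/2$. The expected number of bad columns is at most $16C_\beta\alpha mN/r\le DN/8$. With probability at least $1/2$, there are at most $DN/4$ of them.

**Marking.** Mark column $j$ if $\hat c_j\ge rD/2$. Recursively, mark a higher vertex if at least two of its children are marked. Let $g_d$ be the fraction of level-$d$ roots that are marked.

An unmarked vertex has at most one marked child. By induction, at most a fraction $d/a$ of the columns below an unmarked level-$d$ vertex are marked. So each unmarked vertex of level $D$ has at least $a^D/2$ bad columns below it. Each marked root of level $0$ is also a bad column. Consequently, with probability at least $1/2$,

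$$g_0\le DN/n\le\theta\qquad\text{and}\qquad g_D\ge1/2>\theta.$$

We can therefore fix a level $d\in\{1,\dots,D\}$ such that

$$\Pr(g_{d-1}\le\theta<g_d)\ge1/(2D). \tag{15}$$

**Resampling one vertex.** Choose a uniformly random root $o$ of level $d$, independently of $\hat c$ given $\phi$. Let $F$ consist of the children of $o$ and all roots of level $d-1$. Then $a/|F|\le m/N\le\theta$.

Let $\mathcal F$ record $o$ and all values of all the injections except $\phi_d(o,\cdot)$. This information determines $F$. The set of level-$d$ roots does not depend on $\phi_d$. Hence, given $\mathcal F$, the map $\phi_d(o,\cdot)$ is a uniform injection into $F$. Obtain $\phi'$ by resampling this map independently.

Rows from levels below $d$ do not depend on $\phi_d$. Rows from levels above $d$ do not involve the root $o$. Thus $X(\phi)$ and $X(\phi')$ differ only in the $r$ copies of the row for the group of $o$.

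Let $E$ be the set of outputs for which $o$ is marked and at most a fraction $2\theta$ of $F$ is marked. Marks are computed in the forest $\phi$, so $E$ is determined by $\phi$ and $o$. By (15) and $a/|F|\le\theta$,

$$\Pr[\hat c(X(\phi))\in E]\ge\theta/(2D).$$

Now condition on $\mathcal F$ and on the output $\hat c(X(\phi'))$. This fixes the marks that the output induces on $F$, while the children of $o$ in $\phi$ remain a uniform sample from $F$ without replacement. A union bound over pairs of children gives

$$\Pr[\hat c(X(\phi'))\in E]\le\binom a2(2\theta)^2\le8D^2\theta^2.$$

Apply (1) for each fixed $(\phi,\phi',o)$ and average. Since $e^{r\varepsilon}\le e^{256}n^{1/8}$ and $r\le m$,

$$\frac{n^{-1/4}}{2D}\le e^{256}n^{1/8}\bigl(8D^2n^{-1/2}+mn^{-2}\bigr).$$

Both $D$ and $m$ are at most $2\log^2n$, so this is false for large $n$. ∎

### A.8 Proof of Theorem 2

For (i), the condition $m\ge\Lambda\ell^2$ gives $\Lambda\ell/(m\varepsilon)\le s$. Then (6) matches Proposition 2.

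For (ii), we have $\Lambda\asymp\log n$ and $\ell\lesssim\nu$, so (6) gives the upper bound. Proposition 2 gives $\mathcal R\gtrsim\Psi(0)$. Put $x=\nu/\log(2+\nu)$ and consider three cases.

- If $n$ is bounded or $m>\log^2n$, then $x\log n\lesssim\sqrt{m\log n}$, so $\Psi(x)\lesssim\Psi(0)$.
- If $m<\log n$, then $\Psi(0)\gtrsim1\ge\Psi(x)$.
- Otherwise Proposition 3 applies, and its integer $D$ satisfies $D\asymp x$. Hence

$$\Psi(x)\le\Psi(0)+\min\left\{1,\frac{x\log n}{m\varepsilon}\right\}\lesssim\mathcal R.\qquad∎$$

### A.9 Proof of Proposition 1

The earlier algorithm solves $\hat\pi=\frac{1-\beta}n\mathbf 1+\beta Q^\top\min\{\hat\pi,\kappa\}$, with an entrywise minimum. It then adds independent centered Gaussian noise, calibrated to an $\ell_2$ sensitivity bound that is at least $\beta\kappa/\sqrt m$.

Suppose first that $\kappa\le\beta/(2(m+1))$. Fix $m+1$ nodes, and let every node point to all of them except itself. Outside this set, both $\pi$ and $\hat\pi$ equal $(1-\beta)/n$. Moreover,

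$$\|\hat\pi\|_1\le(1-\beta)+\beta(1-\beta)+\beta(m+1)\kappa\le1-\beta^2/2.$$

The missing mass lies on $m+1$ coordinates, so $\|\hat\pi-\pi\|_2^2\ge\beta^4/(4(m+1))$. Since $\|\pi\|_2^2\le1/m$, the risk is at least $\beta^4/8$.

For larger $\kappa$, the sensitivity bound is $\gtrsim m^{-3/2}$. When $\varepsilon\le256$ and $\delta\le1/2$, a private Gaussian calibration has standard deviation at least a constant multiple of that bound. This follows by testing two shifted Gaussians at the midpoint of their means. On a circulant graph of degree $m$ we have $\|\pi\|_2^2=1/n$, so the noise alone gives risk $\gtrsim n^2/m^3$. ∎
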